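\documentclass[reqno,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb,times}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\distrib}{\overset{\mathcal D}{=}}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}
\title{A Gram--Schmidt Construction of the Infinite-Volume Gibbs Measures of Mean-Field Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the Dovbysh--Sudakov theorem in the form used by Arguin to define limiting Gibbs measures of mean-field spin glasses: the extreme laws of weakly exchangeable overlap matrices correspond bijectively to the probability measures on the unit ball of a separable Hilbert space, up to isometry. We orthonormalize half of the replicas and write the other half in the resulting coordinates. One transposition and Bessel's inequality show that the off-diagonal overlaps are preserved, and de Finetti's theorem supplies the directing measure. The same construction yields uniqueness and extremality. We also give a short proof of Arguin's singularity result in a stronger form: under the full Ghirlanda--Guerra identities, almost surely, the restriction of the directing measure to every finite-dimensional subspace is purely atomic.
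\end{abstract}

\section{Gibbs Measures and Their Overlaps}
A mean-field spin glass comes with a random probability measure $\mu_{\beta,N}$ on $\{-1,1\}^N$, which gives the configuration $\sigma$ a weight proportional to $e^{-\beta H_N(\sigma)}$. One observes it by drawing independent replicas $\sigma^1,\sigma^2,\dots$ and recording the overlaps $q_{ij}=\frac1N\sum_{k\le N}\sigma^i_k\sigma^j_k$. The matrix $Q=\{q_{ij}\}$ is positive semi-definite, and relabeling the replicas does not change its law. Both properties survive when $N\to\infty$.

By a theorem of Dovbysh and Sudakov \cite{DS}, they force the off-diagonal entries of the limit to be inner products of vectors sampled from a random measure on a Hilbert space. Arguin \cite{Arguin} took this measure as the definition of the infinite-volume Gibbs measure; see also \cite{AA}. His paper rests on the classification of the extreme laws \cite[Theorem 2.2]{Arguin}, which is quoted there from \cite{DS}. He deduces that limiting Gibbs measures exist along subsequences \cite[Proposition 2.4]{Arguin}, and then studies their singularity under the Ghirlanda--Guerra identities \cite[Corollary 3.6]{Arguin}. Our aim is to prove all three statements, the classification included, from de Finetti's theorem and elementary Hilbert space geometry.

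Several proofs of the Dovbysh--Sudakov representation have appeared since \cite{DS}. Hestir \cite{Hestir} and Panchenko \cite{PanDS} start from the Aldous--Hoover theorem on exchangeable arrays. In \cite{PanDS}, one then removes the randomness attached to pairs of indices, expands the remaining kernel in eigenfunctions, and bounds the expansion pointwise by a martingale argument. The simplest earlier proof that we know is Austin's \cite{Austin}. It regards $Q$ as the covariance of a random Gaussian measure and applies a structure theorem for exchangeable random measures. That theorem is obtained in turn from an auxiliary array of samples, by repeated use of de Finetti's theorem and of the noise-outsourcing lemma. Read \cite{Read} gives a direct proof of a reformulation suited to short-range spin glasses.

The present argument needs no intermediate structure theorem. View $Q$ as the Gram matrix of vectors $y_1,x_1,y_2,x_2,\dots$. Apply the Gram--Schmidt process to the $y$'s, and let $v_i\in\ell^2$ be the list of coordinates of $x_i$ along the resulting directions. The sequence $(v_i)$ is exchangeable by construction. For $i\ne j$, the part of $(x_i,x_j)$ missed by the first $n-1$ coordinates has the same law as the part of $(x_i,y_n)$ that they miss. The latter is at most the $n$-th coordinate of $x_i$ in absolute value, so it tends to zero. Hence $(x_i,x_j)=(v_i,v_j)$, and a single application of de Finetti's theorem gives the representation.

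The ingredients have precedents. Setting aside infinitely many indices as a reference is a device from Aldous's treatment of exchangeable arrays \cite{Aldous}. Lemma \ref{lem:overlap} is a linear analogue of the pinning lemma \cite{Montanari,BRS,RT}, according to which conditioning on a few random coordinates makes most remaining covariances small. Lemma \ref{lem:inverse} adapts Panchenko's uniqueness argument \cite[Lemma 4]{PanDS}, where vectors already known to be sampled from a measure are recovered by projection. The point here is that projection also produces these vectors in the first place. Lemma \ref{lem:gg} uses the idea of Parisi and Talagrand \cite{PT}, as does \cite{Arguin}.

Section \ref{sec:ds} contains the construction, the proof of the classification and the existence of limiting Gibbs measures. Section \ref{sec:gg} treats the singularity.

\section{Weakly Exchangeable Matrices and Directing Measures}
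\label{sec:ds}
\subsection{Definitions}
An {\it overlap matrix} is a real symmetric positive semi-definite $\N\times\N$ matrix with unit diagonal. With entrywise convergence, these matrices form a compact metrizable space $\Omega$.

\begin{df}
A random matrix $Q=\{q_{ij}\}$ is weakly exchangeable if $\{q_{\tau(i)\tau(j)}\}\distrib Q$ for every permutation $\tau$ of $\N$ that moves finitely many points. We write $\M$ for the set of laws of weakly exchangeable overlap matrices.
\end{df}

The same equality in law then holds for every injection $\tau:\N\to\N$, since on any finite set an injection agrees with such a permutation. The set $\M$ is convex. It is closed under weak convergence, hence compact and metrizable.

We take $\hilbert=\ell^2$ as our real, separable, infinite-dimensional Hilbert space. Its closed unit ball $B$ carries the norm topology. For $u=(u_i)\in B^\N$, let $G(u)$ be the matrix with entries $(u_i,u_j)$ off the diagonal and $1$ on it. This is a Gram matrix plus a nonnegative diagonal matrix, so $G$ is a continuous map from $B^\N$ to $\Omega$. For a probability measure $\mu$ on $B$, set
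$$P_\mu:=\mu^{\otimes\N}\circ G^{-1}\in\M .$$

Let $\hilbert_\mu$ be the closed linear span of the support of $\mu$. We call $\mu$ and $\nu$ {\it isometric}, and write $\mu\cong\nu$, if $\nu=\mu\circ U^{-1}$ for a linear isometry $U:\hilbert_\mu\to\hilbert$. Such a $U$ has range $\hilbert_\nu$, so this is an equivalence relation. Comparing the dimensions of $\hilbert_\mu^\perp$ and $\hilbert_\nu^\perp$ shows that $U$ or $U^{-1}$ extends to a linear isometry of $\hilbert$ into itself. Thus $\mu\cong\nu$ exactly when one of the two measures is the image of the other under a linear isometry of $\hilbert$, not necessarily onto.

\begin{thm}[Dovbysh--Sudakov]
\label{thm:DS}
The map $\mu\mapsto P_\mu$ induces a bijection from the isometry classes of probability measures on $B$ onto the set $\Ext\M$ of extreme points of $\M$.

Moreover, every $P\in\M$ equals $\E P_\mu$ for some random probability measure $\mu$ on $B$, called a directing measure of $P$. It is unique in law up to isometry: $P$ determines $\E\Phi(\mu)$ for every bounded Borel function $\Phi$ that is constant on isometry classes.
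\end{thm}

The only result on exchangeability that we use is the classical one; see \cite[Theorem 1.1 and Proposition 1.4]{Kallenberg}.

\medskip
\noindent{\bf De Finetti's theorem.} {\it If $(v_i)$ is an infinite exchangeable sequence in a Polish space, then $\frac1n\sum_{i\le n}\delta_{v_i}$ converges weakly, almost surely, to a random probability measure $m$. Given $m$, the $v_i$ are iid with law $m$.}

\subsection{The Construction}
Let $Q\in\Omega$. Choose a sequence of vectors in a Hilbert space whose Gram matrix is $Q$, and name its terms
$$y_1,\ x_1,\ y_2,\ x_2,\ \dots$$
Let $Y$ be the closed span of the $y$'s. Let $\Pi_n$ be the orthogonal projection onto the span of $y_1,\dots,y_n$, with $\Pi_0=0$. Define
$$r_n:=y_n-\Pi_{n-1}y_n,\qquad e_n:=r_n/\|r_n\|,\qquad Tz:=\big((z,e_n)\big)_{n\in\N},$$
where $e_n:=0$ if $r_n=0$. The nonzero $e_n$ form an orthonormal basis of $Y$. Hence $T$ is a linear contraction into $\hilbert$ that is isometric on $Y$ and vanishes on $Y^\perp$. Put
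$$v_i:=Tx_i\in B,\qquad m(Q):=\lim_{n\to\infty}\frac1n\sum_{i\le n}\delta_{v_i},$$
with $m(Q):=\delta_0$ if the weak limit does not exist.

By the Gram--Schmidt recursion, $e_n$ is a linear combination of $y_1,\dots,y_n$ whose coefficients are Borel functions of their Gram matrix. Therefore
\begin{equation}
\label{eqn:phi}
v_i=\varphi\Big(\{(y_k,y_l)\}_{k,l},\ \{(x_i,y_k)\}_k\Big)
\end{equation}
for a Borel map $\varphi$ that does not depend on $i$. In particular, $v_i$ and $m(Q)$ are Borel functions of $Q$, whatever vectors were chosen to realize it.

The following lemma is the heart of the proof.

\begin{lem}
\label{lem:overlap}
If $Q$ is a weakly exchangeable overlap matrix, then almost surely $(x_i,x_j)=(v_i,v_j)$ for all $i\ne j$.
\end{lem}
\begin{proof}
Fix $i\neq j$ and let
$$D_n:=(x_i,\ x_j-\Pi_{n-1}x_j)=(x_i,x_j)-\sum_{k<n}(x_i,e_k)(x_j,e_k).$$
Then $D_n\to(x_i,x_j)-(v_i,v_j)$ for every $Q$. Now $D_n$ is a Borel function of the Gram matrix of $y_1,\dots,y_{n-1},x_i,x_j$. Transposing $x_j$ and $y_n$ therefore gives $D_n\distrib(x_i,r_n)$. But
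\begin{equation}
\label{eqn:bessel}
|(x_i,r_n)|\le\|y_n\|\,|(x_i,e_n)|\longrightarrow0,
\end{equation}
because $\|y_n\|=1$ and $\sum_n(x_i,e_n)^2\le\|x_i\|^2$. So $D_n\to0$ in law, and its limit vanishes almost surely.
\end{proof}

This already gives the representation.

\begin{prop}
\label{prop:rep}
For every $P\in\M$,
\begin{equation}
\label{eqn:rep}
P=\int_\Omega P_{m(Q)}\ P(dQ).
\end{equation}
\end{prop}
\begin{proof}
Let $Q$ have law $P$. By \eqref{eqn:phi}, permuting the $x$'s while fixing the $y$'s permutes the $v$'s. Hence $(v_i)$ is exchangeable, and by de Finetti's theorem the law of $G(v)$ is the right side of \eqref{eqn:rep}. By Lemma \ref{lem:overlap}, $G(v)$ is almost surely the Gram matrix $\{q_{2i,2j}\}$ of the $x$'s, which has law $P$.
\end{proof}

For the classification, we check that the construction undoes sampling.

\begin{lem}
\label{lem:inverse}
For every probability measure $\mu$ on $B$, we have $m(Q)\cong\mu$ for $P_\mu$-almost every $Q$.
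\end{lem}
\begin{proof}
Let $u=(b_1,a_1,b_2,a_2,\dots)$ be iid with law $\mu$. Almost surely, $\frac1n\sum_{i\le n}\delta_{a_i}\to\mu$ weakly. Also, almost surely, $(b_k)$ visits infinitely often each set of positive mass in a countable base of $B$, so every point of the support of $\mu$ is the limit of a subsequence of $(b_k)$. Fix $u$ with these two properties. Realize $Q=G(u)$ in a Hilbert space containing $\hilbert$ by
$$x_i=a_i+\sqrt{1-\|a_i\|^2}\ f_i,\qquad y_k=b_k+\sqrt{1-\|b_k\|^2}\ g_k,$$
where $f_1,g_1,f_2,g_2,\dots$ are orthonormal and orthogonal to $\hilbert$.

Since $f_i\perp Y$, we have $v_i=Ta_i$. By continuity of $T$, it follows that $m(Q)=\mu\circ T^{-1}$. Since $g_k\to0$ weakly, every point of the support of $\mu$ is a weak limit of $y$'s, and so belongs to the closed subspace $Y$. Thus $T$ is isometric on $\hilbert_\mu$, and $m(Q)\cong\mu$.

Finally, by inner regularity, the $u$'s considered above include a $\sigma$-compact set of full measure. Its image under $G$ is a Borel set of full $P_\mu$-measure on which $m(Q)\cong\mu$.
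\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DS}]
By Proposition \ref{prop:rep}, $m(Q)$ is a directing measure of $P$. If $\mu$ is any other, Lemma \ref{lem:inverse} gives
$$\E\Phi(\mu)=\E\int\Phi(m(Q))\,P_\mu(dQ)=\int\Phi(m(Q))\,P(dQ).$$
This proves the second part of the theorem.

Now let $\mu,\nu$ be non-random. If $\mu\cong\nu$ then $P_\mu=P_\nu$, as linear isometries preserve inner products. If $P_\mu=P_\nu$, Lemma \ref{lem:inverse} provides a $Q$ with $\mu\cong m(Q)\cong\nu$.

Suppose that $P_\mu=tP'+(1-t)P''$ with $P',P''\in\M$ and $0<t<1$. Then $P'\ll P_\mu$, so $m(Q)\cong\mu$ for $P'$-almost every $Q$. Applying \eqref{eqn:rep} to $P'$ gives $P'=P_\mu$. Hence $P_\mu$ is extreme.

Conversely, let $P$ be extreme. Splitting the integral \eqref{eqn:rep} over a Borel set $C$ and its complement shows that $\int_CP_{m(Q)}\,P(dQ)=P(C)\,P$. As $C$ is arbitrary, $P_{m(Q)}(A)=P(A)$ almost surely for each Borel set $A$. Letting $A$ run through a countable generating algebra, we get $P=P_{m(Q)}$ for almost every $Q$, and in particular for one.
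\end{proof}

\subsection{Two Consequences}
We first return to spin glasses. The map $\sigma\mapsto N^{-1/2}(\sigma_1,\dots,\sigma_N,0,0,\dots)$ turns overlaps into inner products. Through it we regard $\mu_{\beta,N}$ as a random probability measure on $B$.

\begin{prop}
\label{prop:limit}
Let $(\mu_N)$ be any sequence of random probability measures on $B$, for instance $\mu_N=\mu_{\beta,N}$. There are a subsequence and a random probability measure $\mu$ on $B$ such that $\E P_{\mu_N}\to\E P_\mu$ weakly along the subsequence.
\end{prop}
\begin{proof}
Extract a convergent subsequence in the compact space $\M$, and apply Proposition \ref{prop:rep} to its limit.
\end{proof}
We call such a $\mu$ a {\it limit point} of $(\mu_N)$. The limit points of $(\mu_{\beta,N})$ are the infinite-volume Gibbs measures.

Second, the representation is stated in \cite{PanDS,Austin} for an arbitrary diagonal. The construction covers this case with no truncation and no moment assumption.

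\begin{prop}
Let $Q$ be a weakly exchangeable real symmetric positive semi-definite $\N\times\N$ matrix. There is a conditionally iid sequence $(v_i,t_i)$ in $\hilbert\times[0,\infty)$ such that $Q\distrib\{(v_i,v_j)+t_i\delta_{ij}\}$.
\end{prop}
\begin{proof}
Define $v_i=Tx_i\in\hilbert$ as before, and let $t_i:=\|x_i\|^2-\|v_i\|^2\ge0$. The law of $\|y_n\|$ does not depend on $n$, so the convergence in \eqref{eqn:bessel} holds in probability. This suffices for the conclusion of Lemma \ref{lem:overlap}. Hence $q_{2i,2j}=(v_i,v_j)+t_i\delta_{ij}$ almost surely. The pairs $(v_i,t_i)$ are exchangeable by \eqref{eqn:phi}, and de Finetti's theorem applies.
\end{proof}

\section{The Limiting Measure under the Ghirlanda--Guerra Identities}
\label{sec:gg}
Let $\mu$ be a random probability measure on $B$. Given $\mu$, let $u_1,u_2,\dots$ be iid with law $\mu$. In this section, $\prob$ and $\E$ refer to both levels of randomness. Write $q_{ij}=(u_i,u_j)$ for $i\ne j$, let $Q_s=\{q_{ij}\}_{i<j\le s}$, and let $\zeta$ be the law of $q_{12}$.

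\subsection{The Identities}
As in \cite{Arguin}, we consider the identities of \cite{GG} in their full form, with arbitrary continuous test functions.

\begin{df}
The random measure $\mu$ satisfies the Ghirlanda--Guerra identities if, for every $s\ge2$ and every continuous function $F$,
\begin{equation}
\label{eqn:gg}
\E F(q_{1,s+1};Q_s)=\frac1s\int\E F(t;Q_s)\,\zeta(dt)+\frac1s\sum_{j=2}^s\E F(q_{1j};Q_s).
\end{equation}
A sequence $(\mu_N)$ satisfies them if, for each $s$ and $F$, \eqref{eqn:gg} holds for $\mu_N$ up to an error that vanishes as $N\to\infty$.
\end{df}

If a sequence satisfies the identities, so does each of its limit points. Indeed, every term integrates a continuous function against a marginal of the overlap law or a product of two marginals, and these converge weakly. Moreover, \eqref{eqn:gg} asserts the equality of two probability measures on a finite-dimensional cube. It therefore extends to all bounded Borel $F$.

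\subsection{Singularity of the Directing Measure}
The idea of \cite{PT} is that, under \eqref{eqn:gg}, a new replica rarely produces a new value of the overlap. We use it conditionally on the first replica. For $u\in B$, let $\mu_u$ be the image of $\mu$ under $w\mapsto(u,w)$. A measure is {\it purely atomic} if it is carried by a countable set; the zero measure is allowed.

\begin{lem}
\label{lem:gg}
If $\mu$ satisfies \eqref{eqn:gg}, then almost surely $\mu_u$ is purely atomic for $\mu$-almost every $u$.
\end{lem}
\begin{proof}
Take for $F(t;Q_s)$ the indicator of $t\notin\{q_{12},\dots,q_{1s}\}$. The sum in \eqref{eqn:gg} vanishes, so
$$\prob\big(q_{1,s+1}\notin\{q_{12},\dots,q_{1s}\}\big)\le\frac1s .$$
Given $\mu$ and $u_1$, the variables $q_{12},q_{13},\dots$ are iid with law $\mu_{u_1}$. Hence the probability $c$ that $q_{1,s+1}$ is not an atom of $\mu_{u_1}$ does not depend on $s$: it is the expected mass of the non-atomic part of $\mu_{u_1}$. On that event, $q_{1,s+1}$ almost surely differs from each of $q_{12},\dots,q_{1s}$. Thus $c\le1/s$ for all $s$, and $c=0$.
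\end{proof}

\begin{cor}
\label{cor:gg}
Suppose that $\mu$ satisfies the Ghirlanda--Guerra identities, or is a limit point of a sequence that does. Almost surely, for all finite-dimensional subspaces $E\subset\hilbert$ at once, the restriction of $\mu$ to $E$ is purely atomic.

In particular, almost surely, whenever $K$ is a $d$-dimensional closed ball in $\hilbert$ with $1\le d<\infty$ and $\mu(K)>0$, the measure $\mu(\,\cdot\,|K)$ is singular with respect to Lebesgue measure on $K$.
\end{cor}
\begin{proof}
Fix a realization of $\mu$ for which $S:=\{u\in B:\mu_u\text{ is purely atomic}\}$ has full measure. Given $E$, choose $w_1,\dots,w_k\in S\cap E$ with the same linear span as $S\cap E$. A point $u\in S\cap E$ is determined by the numbers $(w_1,u),\dots,(w_k,u)$. For $\mu$-almost every $u$, each $(w_l,u)$ belongs to the countable set of atoms of $\mu_{w_l}$. So the restriction of $\mu$ to $E$ is carried by a countable set. For the last claim, take $E$ to be the linear span of $K$.
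\end{proof}

Finer information is available by other methods: under the same identities, Panchenko proved that $\mu$ lives on a non-random sphere \cite{PanGG} and that its support is ultrametric \cite{PanUltra}. Neither fact is needed above.

\end{document}
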